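\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}{Notation}[section]

\newcommand{\rope}{\mathrm{RoPE}}
\DeclareMathOperator{\Real}{Re}
\DeclareMathOperator{\Imag}{Im}

\title{RoPE's Intrinsic Distance Bias via a Contour Shift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the theorem of Wang, Shen, Munos, Zhan and Tian that Rotary Positional Embedding (RoPE) favors nearby tokens over distant ones by a fixed margin in expected attention. A small imaginary shift of the frequency index turns every rotation into a decaying exponential and barely changes their average. The theorem then follows from the inequalities $1-u\le e^{-u}\le 1/u$. The proof uses the original hypotheses, gives explicit thresholds for the base and the head dimension, and yields the asymptotically optimal margin.
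\end{abstract}

\section{Introduction}

Rotary Positional Embedding (RoPE) \citep{roformer} encodes position by rotating pairs of query and key coordinates at geometrically spaced frequencies between $\theta_0$ and $1$. Wang et al.\ \citep[Theorem 2.3]{tapa} proved that this creates an \emph{intrinsic distance bias}: under bounds on the content coefficients, tokens at distance below $\theta_0^{-1/4}/8$ have a larger expected score than tokens at distance above $\theta_0^{-1}$. This is the main theorem of their analysis, and it motivates their method, Token-Aware Phase Attention.

The difficulty is that the expected score is an oscillating sum. The proof in \citep[Appendices B, D and E]{tapa} establishes three estimates: an upper bound for a cosine sum, an upper bound for a sine sum, and a lower bound for the cosine sum. Each sum is compared with an integral. The integral is then cut at the zeros of its integrand, neighboring half-periods are paired, and the end pieces are bounded separately.

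Our approach is to \textbf{remove the oscillation before estimating anything}. Put $L=\log(1/\theta_0)$. At distance $\lambda>0$, the rotation with frequency index $x\in[0,1]$ is $\exp(2\pi i\lambda\theta_0^x)$. Replacing $x$ by $x-i\pi/(2L)$ multiplies $\theta_0^x$ by $i$, so that
\[
\exp(2\pi i\lambda\theta_0^x)\quad\text{becomes}\quad\exp(-2\pi\lambda\theta_0^x).
\]
By Cauchy's theorem, this changes the average over $x$ by at most $\pi/L$, whatever the distance. The new average is real, which disposes of the sine term. It is also positive and decreasing in $\lambda$, which explains the bias.

One comparison (Lemma \ref{shift_lemma}) thus replaces all three estimates. It requires no decomposition into periods, no auxiliary parameters and no asymptotics of special functions. From it we obtain the full theorem (Theorem \ref{gap_thm}) and, as a by-product, the size of the bias at intermediate distances (Theorem \ref{profile_thm}).

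\section{Theoretical Estimates for RoPE}

\subsection{Background}

We use the setting and normalization of \citep{tapa}.

\begin{notation}[RoPE]
The head dimension is an even integer $D$, and the base is $1/\theta_0$ with $0<\theta_0<1$. We write $L=\log(1/\theta_0)$ and $\omega_d=\theta_0^{2d/D}$. Sums over $d$ run from $0$ to $D/2-1$.
\end{notation}

For a random query $q$ at position $m$ and a random key $k$ at position $n$, set $\lambda=m-n$ and
\[
A_d=q_{2d}k_{2d}+q_{2d+1}k_{2d+1},\qquad B_d=q_{2d}k_{2d+1}-q_{2d+1}k_{2d}.
\]
Their attention score is
\begin{equation}
\mathrm{Attn}_{\rope}(q,k)=\frac1{\sqrt D}\sum_d\big(A_d\cos2\pi\lambda\omega_d+B_d\sin2\pi\lambda\omega_d\big).
\end{equation}

\begin{notation}
The content coefficients of the pair $(m,n)$ are
\begin{equation}\label{coefficients}
\mu_{m,n}=\frac{\mathbb E\sum_dA_d\cos2\pi\lambda\omega_d}{\sum_d\cos2\pi\lambda\omega_d},\qquad
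\nu_{m,n}=\frac{\mathbb E\sum_dB_d\sin2\pi\lambda\omega_d}{\sum_d\sin2\pi\lambda\omega_d}.
\end{equation}
\end{notation}

\subsection{Intrinsic Distance Bias}

\begin{definition}[Wang et al.\ \citep{tapa}]
The \emph{intrinsic distance bias} of the pair $(m,n)$ is $\beta^{m,n}_{\rope}=\frac{2}{\sqrt D}\,\mathbb E\,\mathrm{Attn}_{\rope}(q,k)$.
\end{definition}

Substituting \eqref{coefficients} gives
\begin{equation}\label{bias_identity}
\beta^{m,n}_{\rope}=\mu_{m,n}\Real\mathcal F_D(\lambda)+\nu_{m,n}\Imag\mathcal F_D(\lambda),
\qquad \mathcal F_D(\lambda):=\frac2D\sum_de^{2\pi i\lambda\omega_d}.
\end{equation}
We use the definitions only through \eqref{bias_identity}. If a denominator in \eqref{coefficients} vanishes, the results still hold for any real $\mu_{m,n},\nu_{m,n}$ that satisfy \eqref{bias_identity} and the stated bounds.

\begin{theorem}[Attention Gap]\label{gap_thm}
Let $c_0,C_0>0$, and let the positions $m,n,m',n'$ satisfy
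\[
1<|m-n|<\theta_0^{-1/4}/8,\qquad |m'-n'|>\theta_0^{-1}.
\]
Suppose that $\mu_{m,n}>c_0$ and that $|\mu_{m,n}|,|\nu_{m,n}|,|\mu_{m',n'}|,|\nu_{m',n'}|<C_0$. Then, whenever $D\ge16L|m'-n'|$,
\begin{equation}\label{gap}
\beta^{m,n}_{\rope}-\beta^{m',n'}_{\rope}>\frac{3c_0}{4}-\frac{13C_0}{L}.
\end{equation}
In particular, the gap exceeds $c_0/4$ if $\theta_0<\exp(-26C_0/c_0)$.
\end{theorem}

\paragraph{Relation to the original statement.}
The last assertion is Theorem 2.3 of \citep{tapa}, with the explicit thresholds
\[
\theta_0(c_0,C_0)=\exp(-26C_0/c_0),\qquad D(\theta_0,|m'-n'|)=16\,|m'-n'|\log(1/\theta_0).
\]
The original proof takes $\theta_0<\exp(-128C_0/c_0)$ and leaves the second threshold implicit. Like the original, the theorem is about large $D$; our threshold is far above the head dimensions used in practice.

The same comparison describes the bias between the two scales.

\begin{theorem}[Logarithmic Profile]\label{profile_thm}
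If $m\ne n$, $|\mu_{m,n}|,|\nu_{m,n}|<C_0$ and $D\ge16L|m-n|$, then
\begin{equation}\label{profile}
\bigg|\beta^{m,n}_{\rope}-\mu_{m,n}\max\Big\{0,\,1-\frac{\log(2\pi|m-n|)}{L}\Big\}\bigg|<\frac{8C_0}{L}.
\end{equation}
\end{theorem}

\paragraph{Sharpness of the margin.}
Let $c_0<a<C_0$, and let every coordinate pair of every query and key equal $(\sqrt a,0)$. Then \eqref{bias_identity} holds with $\mu=a$ and $\nu=0$ at all positions. In Theorem \ref{gap_thm}, take $|m-n|$ to be the largest integer below $\theta_0^{-1/4}/8$. By \eqref{profile}, the gap tends to $3a/4$ as $\theta_0\to0$. Since $a$ may be arbitrarily close to $c_0$, the factor $3/4$ in \eqref{gap} cannot be increased.

\medskip
Theorems \ref{gap_thm} and \ref{profile_thm} are proved in Appendices \ref{gap_proof} and \ref{profile_proof}. The one lemma they use is proved in Appendix \ref{shift_proof}.

\section{Related Work}

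\paragraph{Distance bias of RoPE.}
Decay with distance was already discussed when RoPE was introduced \citep{roformer}. Men et al.\ \citep{men} related the cosine sum to a model's preference for similar tokens, and used it to compute lower bounds on the base numerically. The closest work is that of Wang et al.\ \citep{tapa}. The definitions, the identity \eqref{bias_identity} and the theorem with margin $c_0/4$ are theirs, and theirs is the only earlier proof that we know. Zilberman and Rosset \citep{zilberman} study a different regime, in which the distance tends to infinity at fixed dimension.

\paragraph{Integral approximations.}
Replacing the frequency sum by an integral is an established step. It appears in Su's discussion of sinusoidal encodings \citep{sublog} and in \citep{tapa}, and we keep it. Liu et al.\ \citep{liu} describe the real and imaginary parts through the cosine and sine integrals $\mathrm{Ci}$ and $\mathrm{Si}$. Loveland et al.\ \citep[Theorem 4.1]{loveland} use $\mathrm{Ci}$ to obtain logarithmic decay of the cosine part. Their result is stated as an approximation in the continuum limit, for distances much larger than $1$ and much smaller than the base. The shape of \eqref{profile} is therefore known, and Theorem \ref{profile_thm} supplies an error bound at finite $D$ that includes the sine term. One can also reach Theorem \ref{gap_thm} along that route, by separating small phases from large ones and bounding the oscillatory tails of $\mathrm{Ci}$ and $\mathrm{Si}$. The contour shift makes both steps unnecessary.

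\paragraph{Contour shifts.}
Moving a contour to turn oscillation into decay is a classical device. In the variable $\theta_0^x$, our shift is the quarter turn that relates $\mathrm{Ci}$ and $\mathrm{Si}$ to the exponential integral \citep[Section 5.2]{as}. Our contribution is its use for the distance bias, where the trivial bound on the two short sides of the contour is already enough.

\begin{thebibliography}{9}

\bibitem{as}
M.~Abramowitz and I.~A. Stegun, editors.
\newblock \emph{Handbook of Mathematical Functions}.
\newblock National Bureau of Standards, 1964.

\bibitem{liu}
X.~Liu et al.
\newblock Beyond real: Imaginary extension of rotary position embeddings for long-context LLMs.
\newblock arXiv:2512.07525, 2025.

\bibitem{loveland}
D.~Loveland, P.~Trivedi, A.~Weinstein, E.~W. Huang, and D.~Koutra.
\newblock Formalizing and mitigating structural distortion in LLM attention for graph reasoning.
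\newblock In \emph{KDD}, 2026. arXiv:2606.15633.

\bibitem{men}
X.~Men, M.~Xu, B.~Wang, Q.~Zhang, H.~Lin, X.~Han, and W.~Chen.
\newblock Base of RoPE bounds context length.
\newblock arXiv:2405.14591, 2024.

\bibitem{sublog}
J.~Su.
\newblock The road to upgrading the Transformer, 1: Tracing the origins of sinusoidal position encoding (in Chinese).
\newblock \emph{Scientific Spaces} blog, 2021.

\bibitem{roformer}
J.~Su, M.~Ahmed, Y.~Lu, S.~Pan, W.~Bo, and Y.~Liu.
\newblock RoFormer: Enhanced transformer with rotary position embedding.
\newblock \emph{Neurocomputing}, 568:127063, 2024.

\bibitem{tapa}
Y.~Wang, S.~Shen, R.~Munos, H.~Zhan, and Y.~Tian.
\newblock Positional encoding via token-aware phase attention.
\newblock arXiv:2509.12635, 2025.

\bibitem{zilberman}
O.~Zilberman and S.~Rosset.
\newblock On the long-range decay of RoPE inner products.
\newblock arXiv:2612.34444, 2026.

\end{thebibliography}

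\appendix

\section{Proof of Theorem \ref{gap_thm}}\label{gap_proof}

We compare $\mathcal F_D(\lambda)$ with the positive number
\[
\mathcal P(\lambda):=\int_0^1\exp\big(-2\pi|\lambda|\theta_0^x\big)\,dx.
\]

\begin{lemma}\label{shift_lemma}
For all real $\lambda$, all $\theta_0\in(0,1)$ and all even $D\ge2$,
\[
|\mathcal F_D(\lambda)-\mathcal P(\lambda)|\le\frac\pi L+\frac{4\pi|\lambda|}{D}.
\]
\end{lemma}

The lemma is proved in Appendix \ref{shift_proof}.

\begin{proof}[Proof of Theorem \ref{gap_thm}]
Put $\lambda=m-n$ and $\Lambda=m'-n'$, so that $|\lambda|<|\Lambda|$. Since $D\ge16L|\lambda|$, the error in Lemma \ref{shift_lemma} is at most $5\pi/(4L)$. As $\mathcal P$ is real, \eqref{bias_identity} and the Cauchy--Schwarz inequality give
\begin{equation}\label{bias_vs_decay}
\big|\beta^{m,n}_{\rope}-\mu_{m,n}\mathcal P(\lambda)\big|\le\sqrt2\,C_0\cdot\frac{5\pi}{4L}<\frac{6C_0}{L}.
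\end{equation}
The same bound holds for $(m',n')$ and $\Lambda$. Next, from $1-u\le e^{-u}\le1/u$ for $u>0$,
\begin{align*}
\mathcal P(\lambda)&\ge\int_{1/4}^1\big(1-2\pi|\lambda|\theta_0^x\big)\,dx
\ge\frac34-\frac{2\pi|\lambda|\theta_0^{1/4}}{L}>\frac34-\frac{\pi}{4L},\\
\mathcal P(\Lambda)&\le\int_0^1\frac{dx}{2\pi|\Lambda|\theta_0^x}
\le\frac1{2\pi|\Lambda|\theta_0L}<\frac1{2\pi L}.
\end{align*}
Using $c_0<\mu_{m,n}<C_0$ and $\frac\pi4+\frac1{2\pi}<1$, we conclude that
\[
\beta^{m,n}_{\rope}-\beta^{m',n'}_{\rope}
>c_0\mathcal P(\lambda)-C_0\mathcal P(\Lambda)-\frac{12C_0}{L}
>\frac{3c_0}4-\frac{13C_0}{L}.
\]
If $\theta_0<\exp(-26C_0/c_0)$, then $13C_0/L<c_0/2$, and the gap exceeds $c_0/4$.
\end{proof}

\section{Proof of Theorem \ref{profile_thm}}\label{profile_proof}

\begin{proof}
Put $\lambda=m-n$ and $u=2\pi|\lambda|\theta_0^x$. The maximum in \eqref{profile} is the length $\ell$ of the set of $x\in[0,1]$ on which $u\le1$. Since $|e^{-u}-\mathbf 1_{\{u\le1\}}|\le\min\{u,1/u\}$ and $|dx|=du/(Lu)$,
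\[
|\mathcal P(\lambda)-\ell|\le\frac1L\int_0^\infty\min\{u,1/u\}\,\frac{du}u=\frac2L.
\]
Combine this with \eqref{bias_vs_decay}, whose derivation used only $|\mu_{m,n}|,|\nu_{m,n}|<C_0$ and $D\ge16L|\lambda|$.
\end{proof}

\section{Proof of Lemma \ref{shift_lemma}}\label{shift_proof}

\begin{proof}
Changing the sign of $\lambda$ conjugates $\mathcal F_D$ and fixes $\mathcal P$, so assume $\lambda\ge0$. Consider the entire function $f(z)=\exp(2\pi i\lambda e^{-Lz})$, and put $h=\pi/(2L)$. For real $x$ and $0\le y\le h$,
\[
|f(x-iy)|=\exp\big(-2\pi\lambda\theta_0^x\sin Ly\big)\le1,\qquad f(x-ih)=\exp\big(-2\pi\lambda\theta_0^x\big).
\]
By Cauchy's theorem, the integral of $f$ around the rectangle with vertices $0,\,1,\,1-ih,\,-ih$ is zero. Each vertical side contributes at most $h$ in absolute value, so
\begin{equation}\label{shift}
\bigg|\int_0^1f(x)\,dx-\mathcal P(\lambda)\bigg|\le2h=\frac\pi L.
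\end{equation}
Now $\mathcal F_D(\lambda)$ is the left Riemann sum of $f$ on $[0,1]$ with cells of length $2/D$. On each cell $I$, the function $f$ differs from its value at the left endpoint by at most $\int_I|f'|$. Hence
\begin{equation}\label{riemann}
\bigg|\mathcal F_D(\lambda)-\int_0^1f(x)\,dx\bigg|\le\frac2D\int_0^1|f'(x)|\,dx=\frac{4\pi\lambda(1-\theta_0)}{D}.
\end{equation}
Adding \eqref{shift} and \eqref{riemann} proves the lemma.
\end{proof}

\paragraph{Remark.}
Calculus alone also gives \eqref{shift}. Differentiating under the integral sign,
\[
\frac{d}{dy}\int_0^1f(x-iy)\,dx=-i\big(f(1-iy)-f(-iy)\big),
\]
and the right side has absolute value at most $2$ for $0\le y\le h$.

\end{document}
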